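\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathsf{RR}}
\newcommand{\RRsc}{\mathsf{RR}\text{-}\mathsf{sc}}
\newcommand{\TR}{\mathcal T_{\mathsf{RR}}}
\newcommand{\TS}{\mathcal T_{\mathsf{sc}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{The Price of Stopping: Tight High Probability Complexity of\\ Nonconvex Random Reshuffling with Step Sizes up to $1/(nL)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

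\begin{abstract}
We study random reshuffling ($\RR$) on averages of $n$ nonconvex functions that are $L$-smooth and bounded below. Yu and Li proved that $\RR$ finds an $\varepsilon$-stationary point with probability $1-\delta$ using $\tilde{\mathcal O}(n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3})$ gradients. They proved the same for $\RRsc$, which stops once the gradients used in an epoch have a small average. We determine both complexities up to constant factors, for step sizes at most $1/(nL)$, a fixed relative stopping tolerance, all $\delta\le1/2$, and $n$ and $1/\varepsilon$ above constant thresholds. The two answers differ. The complexity of $\RRsc$ is
$\Theta\big(n\varepsilon^{-2}+\varepsilon^{-3}\sqrt{n\min\{n,\log(1/(\varepsilon\delta))\}}\big)$.
Thus a logarithmic factor is \emph{unavoidable even at constant confidence}, and the $\sqrt n$ gain from reshuffling disappears as $\varepsilon\to0$. For $\RR$ itself, confidence is free until $\delta$ is exponentially small, and then enters through an additive term proportional to $\log^{1/3}(1/\delta)$, capped at $n\varepsilon^{-3}$. Constant step sizes attain both bounds. Both lower bounds come from one two-dimensional construction, and they hold for every rule that picks the step size of an epoch with full knowledge of the objective and the past.
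\end{abstract}

\section{Introduction}
This paper concerns the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x)
\end{equation}
with smooth, possibly nonconvex components. The goal is an $\varepsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\varepsilon$.

\textbf{Assumption.} We use the setting of Yu and Li \cite{YL}, and name its constants so that upper and lower bounds can be compared.

\begin{assumption}\label{ass}
Each $f_i$ is bounded below and has an $L$-Lipschitz gradient. For given $\Delta>0$ and $\sigma^2\ge2L\Delta$, the initial point satisfies
\[
f(x_0)-\inf f\le\Delta,\qquad \frac{2L}{n}\sum_{i=1}^n\big(f_i(x_0)-\inf f_i\big)\le\sigma^2 .
\]
\end{assumption}

The second inequality implies $f(x_0)-\inf f\le\sigma^2/(2L)$, so requiring $\sigma^2\ge2L\Delta$ loses nothing. In the notation of \cite{YL}, $\sigma^2$ plays the role of $\mathsf A(f(x_0)-\bar f)+\mathsf B$. The standard inequality $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$ gives
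\begin{equation}\label{eq:variance}
\sigma^2(x):=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2+2L\big(f(x)-f(x_0)\big).
\end{equation}

\textbf{The random reshuffling method.} In epoch $t=0,1,\dots$, $\RR$ chooses a step size $\alpha_t$, draws a fresh uniform permutation $\pi_t$ of $\{1,\dots,n\}$, and computes
\[
x_t^0=x_t,\qquad x_t^k=x_t^{k-1}-\alpha_t\nabla f_{\pi_t^k}(x_t^{k-1})\quad(1\le k\le n),\qquad x_{t+1}=x_t^n .
\]
The method $\RRsc$ of \cite{YL} adds a stopping test with a constant tolerance $\eta$. It returns $x_\tau$, where
\begin{equation}\label{eq:test}
\tau=\min\{t:\|g_t\|\le\eta\varepsilon\},\qquad g_t=\frac1n\sum_{k=1}^n\nabla f_{\pi_t^k}(x_t^{k-1}).
\end{equation}
We fix $\eta\in(0,1)$ and require $x_\tau$ to be $\varepsilon$-stationary. The guarantee of \cite{YL} has this form when $\eta\le1/2$.

Let $\F_t$ be generated by $\pi_0,\dots,\pi_{t-1}$ and any auxiliary randomness independent of the permutations. A step size rule is \emph{admissible} if $\alpha_t$ is $\F_t$-measurable and $0<\alpha_t\le1/(nL)$. Such a rule may depend arbitrarily on $f_1,\dots,f_n$, $\varepsilon$, $\delta$ and the past. The step sizes of \cite{YL} are at most $1/(4nL)$, so they are admissible.

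\textbf{Motivations.} The test \eqref{eq:test} is attractive because it needs no extra gradient evaluations. In \cite[Theorems 3.3 and 4.5]{YL}, both $\RR$ and $\RRsc$ receive a bound of order
\begin{equation}\label{eq:YL}
n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3}\log\frac{n}{\varepsilon\delta}.
\end{equation}
The logarithm arises from a union bound over all iterations, and one might expect a finer analysis to remove it from both results. However, the two tasks differ. To visit a stationary point, $\RR$ needs accurate epochs only on average. For $\RRsc$, a single misleading epoch ends the run. We ask how far \eqref{eq:YL} can be improved in each case.

\subsection{Our Results}
Throughout, Assumption \ref{ass} is in force and $0<\delta\le1/2$. We write
\[
K=\frac{L\Delta}{\varepsilon^2},\qquad R=\frac\sigma\varepsilon,\qquad T_0=K+\frac{KR}{\sqrt n},
\]
and assume $K\ge1$. The quantity $T_0$ is the usual in-expectation number of epochs. Define
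\begin{align}
\TS&=K+KR\sqrt{\lambda/n},\qquad\text{where }\lambda=\min\{n,\log(T_0/\delta)\},\label{eq:TS}\\
\TR&=T_0+\min\Big\{KR,\ \big(K^2R^2\log(1/\delta)/n\big)^{1/3}\Big\}.\label{eq:TR}
\end{align}
Our upper bounds use constant step sizes and hold in every dimension. Our lower bounds hold in dimension two, for every admissible rule, once $n$ and $K$ exceed a constant. The constants for $\RRsc$ depend on $\eta$, and those for $\RR$ are absolute.

\textbf{Tight complexity of the stopping criterion.} In the worst case, $\Theta(\TS)$ epochs are necessary and sufficient for $\RRsc$ to return an $\varepsilon$-stationary point with probability $1-\delta$ (Theorems \ref{thm:sc-upper} and \ref{thm:sc-lower}). The number of epochs $T_0$ remains inside the logarithm, so the union bound over epochs reflects a real obstruction. Once $\log(T_0/\delta)\ge n$, the complexity is $\Theta(KR)$ epochs, which $\RRsc$ also achieves under arbitrary permutations.

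\textbf{Tight high probability complexity of $\RR$.} In the worst case, $\Theta(\TR)$ epochs are necessary and sufficient for $\RR$ to visit an $\varepsilon$-stationary point with probability $1-\delta$ (Theorems \ref{thm:rr-upper} and \ref{thm:rr-lower}). For $\delta\ge e^{-T_0}$ we have $\TR\le2T_0$, with no logarithm at all.

For fixed $L,\Delta,\sigma,\eta$, the resulting numbers of gradient evaluations have the following orders, to be compared with \eqref{eq:YL}.
\begin{center}
\begin{tabular}{ll}
\toprule
$\RRsc$ & $n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3}\sqrt{\min\{n,\log(1/(\varepsilon\delta))\}}$\\[2pt]
$\RR$ & $n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3}+\min\{n^{2/3}\varepsilon^{-2}\log^{1/3}(1/\delta),\ n\varepsilon^{-3}\}$\\
\bottomrule
\end{tabular}
\end{center}
Evaluating the full gradient once per epoch only doubles the cost of $\RR$. Hence, when $R\ge\sqrt n$ and $\delta\ge e^{-T_0}$, the test \eqref{eq:test} is \emph{more expensive} in the worst case than the exact test it replaces, by a factor of order $\sqrt\lambda$ (Corollary \ref{cor:separation}).

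The lower bounds rest on estimates of how long the partial sums of a reshuffled sequence stay in an interval (Proposition \ref{prop:occupation}). On our instance they yield a dichotomy: in every state and for every admissible step size, an epoch either makes little expected progress or risks a false alarm.

\subsection{Prior Arts}
\textbf{Complexity guarantees in expectation.} The nonconvex bound $\mathcal O(n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3})$ is due to Mishchenko, Khaled and Richt\'arik \cite{MKR} and Nguyen et al.\ \cite{Ng}. The latter also obtain $\mathcal O(n\varepsilon^{-3})$ for arbitrary permutations. Our upper bounds use the epoch-wise descent argument of these works and of \cite{YL}.

\textbf{High probability guarantees.} Concentration for sampling without replacement was applied to $\RR$ under boundedness assumptions in \cite{AYS,LMD}. Yu and Li \cite{YL} observed that \eqref{eq:variance} suffices. We sharpen their tail bound by a standard symmetrization; for related sub-Gaussian estimates see \cite{Bob}. For SGD with replacement on nonsmooth strongly convex problems, tight dependence on $\delta$ is studied in \cite{HLPR}.

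\textbf{Lower bounds.} The lower bounds for $\RR$ in \cite{SS,RGP,CLY,Liu} concern expected error under constant step sizes on convex or strongly convex objectives. The recent survey \cite[Section 3.5]{Em} reports no lower bound specific to $\RR$ for smooth nonconvex sums. The oracle bound $\Omega(n+\sqrt nK)$ of \cite{PTJ} applies to all algorithms and is smaller than the rates considered here. We borrow from \cite{SS} the use of components that differ by two-valued linear terms, and from \cite{RGP} the idea that a nonquadratic objective turns excursions within an epoch into a bias. Long slopes in low dimension are a classical source of lower bounds for gradient descent \cite{CGT}.

\textbf{Stopping criteria.} Patel \cite{Pat} discusses false positives and false negatives of stopping tests for SGD. The test \eqref{eq:test} and its first guarantee come from \cite{YL}. Exact verification after each epoch is used for a different finite-sum method in \cite{Wu}. We know of no published lower bound for $\RRsc$, or for the dependence of nonconvex $\RR$ on $\delta$.

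\section{Concentration and Anti-Concentration Properties for Random Reshuffling}
We start with the tail estimate behind both upper bounds.

\begin{lemma}[sub-Gaussian partial sums]\label{lem:subgaussian}
Let $u_1,\dots,u_n\in\mathbb R^d$ sum to zero, let $V=\sum_i\|u_i\|^2>0$, and let $\pi$ be a uniform permutation. For $0\le m\le n$, the sum $U_m=\sum_{j\le m}u_{\pi^j}$ satisfies $\E\exp(\|U_m\|^2/(8V))\le\sqrt2$.
\end{lemma}

\begin{proof}
Since $U_m$ has the law of $-U_{n-m}$, we may assume $m\le n/2$. Put $w_j=u_{\pi^j}-u_{\pi^{m+j}}$ and $W=\sum_{j\le m}w_j$. Then $\E[W\mid\pi^1,\dots,\pi^m]=\frac n{n-m}U_m$. By Jensen's inequality it suffices to prove the bound for $W$.

Swapping positions $j$ and $m+j$ preserves the law of $\pi$. Hence $W$ has the law of $\sum_jr_jw_j$ with independent uniform signs $r_j$. Fix $\pi$ and set $\Sigma=\sum_jw_jw_j^\top$, so that $\operatorname{tr}\Sigma\le2V$. With $\nu=1/(8V)$ and a standard Gaussian vector $\xi$,
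\[
\E_re^{\nu\|\sum_jr_jw_j\|^2}=\E_\xi\E_re^{\sqrt{2\nu}\sum_jr_j\langle\xi,w_j\rangle}\le\E_\xi e^{\nu\xi^\top\Sigma\xi}=\det(I-2\nu\Sigma)^{-1/2}\le(1-2\nu\operatorname{tr}\Sigma)^{-1/2}\le\sqrt2 .\qedhere
\]
\end{proof}

\textbf{Concentration of the gradient error.} In epoch $t$, take $u_i=\nabla f_i(x_t)-\nabla f(x_t)$ and $\pi=\pi_t$, so that $V=n\sigma^2(x_t)$. Define $Z_t=\frac1{nV}\sum_{m<n}\|U_m\|^2$, with $Z_t=0$ if $V=0$. The bound $\|U_m\|^2\le mV$, Lemma \ref{lem:subgaussian} and convexity give
\begin{equation}\label{eq:Z}
Z_t\le n,\qquad \E[e^{Z_t/8}\mid\F_t]\le\sqrt2 .
\end{equation}

\begin{lemma}[gradient error and approximate descent]\label{lem:descent}
If $h=n\alpha_t$ satisfies $hL\le1/4$, then
\begin{align}
\|g_t-\nabla f(x_t)\|&\le\tfrac23hL\|\nabla f(x_t)\|+\tfrac43hL\,\sigma(x_t)\sqrt{Z_t/n},\label{eq:error}\\
f(x_{t+1})&\le f(x_t)-\tfrac h4\|\nabla f(x_t)\|^2+2h^3L^2\sigma^2(x_t)Z_t/n.\label{eq:descent}
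\end{align}
\end{lemma}

\begin{proof}
Let $d_t=\frac1n\sum_{m<n}\|x_t^m-x_t\|$ and $e_t=g_t-\nabla f(x_t)$. Smoothness gives $\|e_t\|\le Ld_t$ and
\[
\|x_t^m-x_t\|\le\alpha_t\big(m\|\nabla f(x_t)\|+\|U_m\|+nLd_t\big).
\]
Averaging over $m$ yields $d_t\le\frac h2\|\nabla f(x_t)\|+h\sigma(x_t)\sqrt{Z_t/n}+d_t/4$, which proves \eqref{eq:error}. Since $x_{t+1}=x_t-hg_t$,
\[
f(x_{t+1})\le f(x_t)-h\langle\nabla f(x_t),g_t\rangle+\tfrac{Lh^2}2\|g_t\|^2\le f(x_t)-\tfrac h2\|\nabla f(x_t)\|^2+\tfrac h2\|e_t\|^2 .
\]
By \eqref{eq:error}, $\frac12\|e_t\|^2\le\frac1{36}\|\nabla f(x_t)\|^2+\frac{16}9h^2L^2\sigma^2(x_t)Z_t/n$. This gives \eqref{eq:descent}.
\end{proof}

\textbf{Anti-concentration.} The lower bounds use one scalar population. Fix an integer $q\ge36$. From now on, $c$ and $C$ denote positive constants that depend only on $q$ and $\eta$ and may change from line to line. For $n\ge q$, set
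\begin{equation}\label{eq:population}
p=\frac{\lfloor n/q\rfloor}n\in\Big[\frac1{2q},\frac1q\Big],\qquad s_i=\mathbf 1\{i\le np\}-p,\qquad S_k=\sum_{j\le k}s_{\pi^j}.
\end{equation}
Then $S_0=S_n=0$. For a closed interval $I$ of length $|I|$, let $N(I)=\#\{0\le k<n:S_k\in I\}$. With $k_1=\lfloor n/4\rfloor$ and $k_2=n-k_1$, define the event
\[
\A_D=\big\{S_{k_1}\in[D,D+\sqrt n],\ \ S_{k_2}\in[-D-\sqrt n,-D]\big\}.
\]
On $\A_D$ the path makes a zigzag of height $D$. It passes each level quickly, and it is positive about half of the time.

\begin{proposition}[occupation estimates]\label{prop:occupation}
Let $\pi$ be uniform and $I$ a closed interval.
\begin{enumerate}
\item[(a)] If $|I|<1/(2q)$, then $N(I)\le3n/q$ for every permutation.
\item[(b)] $\E N(I)\le C(1+|I|)\,n/(\sqrt n+\dist(0,I))$.
\end{enumerate}
If $\sqrt n\le D\le n/(40q)$, then also
\begin{enumerate}
\item[(c)] $\PP[\A_D]\ge\exp(-CD^2/n)$;
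\item[(d)] $\E[N(I)\mid\A_D]\le C(1+|I|)\,n/D$;
\item[(e)] $\E\big[\,|\frac1n\sum_{k<n}\sign S_k|\ \big|\ \A_D\big]\le C\sqrt n/D$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $1\le m\le q/2$ we have $S_{k+m}-S_k\in\mathbb Z-mp$ and $mp\in[\frac1{2q},\frac12]$. Thus $|S_{k+m}-S_k|\ge1/(2q)$. Visits to $I$ are therefore more than $q/2$ steps apart, and $N(I)\le1+2n/q\le3n/q$.

For the other parts, write $b_r(m,j)=\binom mjr^j(1-r)^{m-j}$. For $r\in[\frac1{4q},\frac12]$, $m\ge1$ and $0\le j\le m$, we have the standard estimates
\begin{equation}\label{eq:binomial}
c\,m^{-1/2}e^{-C(j-mr)^2/m}\le b_r(m,j)\le C\,m^{-1/2}e^{-c(j-mr)^2/m}.
\end{equation}
Indeed, let $H$ be the relative entropy of $j/m$ with respect to $r$, so that $2(j/m-r)^2\le H\le(j/m-r)^2/(r(1-r))$. By Stirling's formula, $b_r(m,j)e^{mH}$ lies between $cm^{-1/2}$ and $1$, and is at most $Cm^{-1/2}$ when $|j/m-r|\le r/2$. For the remaining $j$, the factor $e^{-mH/2}$ is at most $Cm^{-1/2}$.

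Now arrange $m$ zeros and ones uniformly at random, where the proportion of ones is $r\in[\frac1{4q},\frac12]$. The number $B_k$ of ones among the first $k$ entries equals $j$ with probability $b_r(k,j)b_r(m-k,mr-j)/b_r(m,mr)$. Hence \eqref{eq:binomial} implies, for $0<k<m$ and every real $s$,
\begin{equation}\label{eq:local}
\PP\big[B_k-kr\in[s,s+1)\big]\le Cv^{-1/2}e^{-cs^2/v},\qquad v=\min\{k,m-k\}.
\end{equation}
The interval $I$ is covered by at most $1+|I|$ intervals $J=[s,s+1)$ with $s\in I$. In (b) and (d) it is therefore enough to count visits to one such $J$.

(b) Sum \eqref{eq:local} with $m=n$ and $r=p$, and add the term $k=0$. The expected number of visits to $J$ is at most $C\sqrt n\,e^{-cs^2/n}\le Cn/(\sqrt n+|s|)$.

(c) The times $k_1,k_2$ cut the epoch into three segments, each of length at least $n/5$, with the middle one of length at least $n/2$. On $\A_D$, the average slope $\mu$ of $S$ over each segment satisfies
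\[
D/n\le|\mu|\le10D/n\le1/(4q).
\]
So the proportion $p+\mu$ of ones in the segment lies in $[\frac1{4q},\frac12]$. The event $\A_D$ allows at least $\lfloor\sqrt n\rfloor^2\ge n/4$ values of $(S_{k_1},S_{k_2})$. The probability of each is a product of three factors $b_p(\cdot,\cdot)$ divided by $b_p(n,np)$, and is at least $cn^{-1}e^{-CD^2/n}$ by \eqref{eq:binomial}. Summing proves (c), since $D^2\ge n$ lets us absorb the constant factor into the exponent.

(d) Condition on an allowed value of $(S_{k_1},S_{k_2})$. Each segment is then uniformly arranged. Consider the half of a segment adjacent to one of its endpoints, and the time at distance $v\ge1$ from that endpoint. The conditional mean of $S$ is affine in $v$, with slope $\pm\mu$. By \eqref{eq:local}, there is a real $v_0$ such that the probability of a visit to $J$ at this time is at most
\[
Cv^{-1/2}e^{-c\mu^2(v-v_0)^2/v}\le Cv^{-1/2}e^{-c\mu^2(\sqrt v-\sqrt{\max\{v_0,0\}})^2}.
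\]
Group the integers $v$ by the value of $\lfloor\sqrt v\rfloor$. The weights $v^{-1/2}$ in each group sum to at most $3$, so the total is bounded by a Gaussian sum of size $C/|\mu|\le Cn/D$. Adding the six half-segments and the times $0,k_1,k_2$ proves (d).

(e) Let $\zeta_k$ interpolate linearly between $(0,0)$, $(k_1,D)$, $(k_2,-D)$ and $(n,0)$. Since $\zeta_{n-k}=-\zeta_k$, we have $\sum_{k<n}\sign\zeta_k=0$. Moreover, $|\zeta_k|\ge(D/n)\dist(k,\{0,n/2,n\})$. Under the conditioning in (d), $S_k$ has mean within $\sqrt n$ of $\zeta_k$ and variance at most $n$. Its sign therefore differs from that of $\zeta_k$ with probability at most $\min\{1,2n/\zeta_k^2\}$. These bounds sum to at most $Cn^{3/2}/D$.
\end{proof}

\section{Tight High Probability Complexity for Random Reshuffling}
We first prove the upper bound, then build the hard instance, and finally derive the matching lower bound.

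\subsection{The Upper Bound}
An ergodic guarantee needs control of the sum of the variables $Z_t$ only.

\begin{theorem}[ergodic guarantee for $\RR$]\label{thm:rr-upper}
Suppose that Assumption \ref{ass} holds. Let $T\ge120\,\TR$ be an integer and let $\alpha_t=8K/(nLT)$. With probability at least $1-\delta$,
\[
\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le\varepsilon^2 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Z}, $\E\exp(\sum_{t<T}Z_t/8)\le2^{T/2}$. Hence, with probability at least $1-\delta$,
\[
\sum_{t<T}Z_t\le\Lambda:=\min\{nT,\ 3T+8\log(1/\delta)\}.
\]
We work on this event. With $h=8K/(LT)$ we have $hL\le1/4$ and
\begin{equation}\label{eq:budget}
\frac{4h^3L^2\sigma^2\Lambda}{n\Delta}=\frac{2048K^2R^2\Lambda}{nT^3}\le1 .
\end{equation}
To check the inequality, use $\Lambda\le nT$ if the minimum in \eqref{eq:TR} equals $KR$. Otherwise the middle expression is at most $2048(3/120^2+8/120^3)<1$.

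If $f(x_s)\le f(x_0)+\Delta$ for all $s<t$, where $t\le T$, then $\sigma^2(x_s)\le2\sigma^2$ by \eqref{eq:variance}. Summing \eqref{eq:descent} and using \eqref{eq:budget} gives
\[
f(x_t)+\frac h4\sum_{s<t}\|\nabla f(x_s)\|^2\le f(x_0)+\Delta .
\]
By induction this holds for all $t\le T$. At $t=T$ it yields $\frac1T\sum_{s<T}\|\nabla f(x_s)\|^2\le8\Delta/(hT)=\varepsilon^2$.
\end{proof}

\subsection{A Two-Dimensional Hard Instance}\label{sec:instance}
The instance is a long valley that descends in the $z$ direction. The components push the iterate across the valley, in the $y$ direction. At periodic locations, which we call gates, the sides of the valley rise slightly with $z$. A gate can therefore be crossed only along the floor. At a gate, the gradients on the two sides are also nearly opposite, so an epoch that divides its time between them has a small $g_t$.

Fix $\eta\in(0,1)$, and put $\kappa=\eta/4$ and $q=\lceil9/\kappa\rceil$. We use three scalar functions.
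\begin{itemize}
\item $\psi(y)=y^2$ for $|y|\le1$, and $\psi(y)=2|y|-1$ otherwise.
\item $\chi(y)=3u^2-2u^3$ with $u=\min\{1,(|y|-1)_+\}$. Thus $\chi=0$ for $|y|\le1$, $\chi=1$ for $|y|\ge2$, and $|\chi'|\le3/2$.
\item $\phi$ is $8$-periodic and continuously differentiable, with minimum $0$. Its derivative equals $2+\kappa$ on $[-1,2]$, equals $-(2+\kappa)$ on $[3,6]$, and is affine on $[2,3]$ and $[6,7]$. Thus $0\le\phi\le8$.
\end{itemize}
With $s_i$ from \eqref{eq:population} and parameters $M,a>0$, define
\begin{align*}
F(z,y)&=-2z+\chi(y)\phi(z)+\psi(y)+\tfrac12(z-M)_+^2+\tfrac12(|y|-a)_+^2,\\
F_i(z,y)&=F(z,y)-as_iy .
\end{align*}
The average of the $F_i$ is $F$. All $\nabla F_i$ are $L_1$-Lipschitz for an absolute constant $L_1$, which we take to be at least $100$. The hard instance is
\begin{equation}\label{eq:instance}
f_i(x)=\frac{L_1\varepsilon^2}LF_i\Big(\frac{Lx}{L_1\varepsilon}\Big),\qquad x_0=0,\qquad M=\frac K{8L_1},\qquad a=\frac R{3\sqrt{L_1}} .
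\end{equation}
It does not depend on $\delta$ or on the step size rule. We assume $n\ge q$ and that $K$ is large enough for $M,a\ge20$; recall that $R^2\ge2K$.

\begin{lemma}[properties of the instance]\label{lem:instance}
The instance \eqref{eq:instance} satisfies Assumption \ref{ass}, and $\|\nabla F(z,y)\|\ge2$ whenever $z\le M$.
\end{lemma}

\begin{proof}
The scaling makes each $f_i$ $L$-smooth. We have $F_i(0)=0$, $\inf F\ge-2M-2$ and $\inf F_i\ge-2M-2-\frac32a^2$. Assumption \ref{ass} follows from
\[
L_1(2M+2)\le K/2,\qquad 2L_1\big(2M+2+\tfrac32a^2\big)\le K+R^2/3\le R^2 .
\]
Let $z\le M$. If $|y|\le1$, then $\partial_zF=-2$. If $|y|>1$, then every nonzero term of $\partial_yF$ has the sign of $y$, and $|\psi'(y)|=2$.
\end{proof}

\textbf{Rescaled variables.} In both lower bound proofs we use the variable $(z,y)=Lx/(L_1\varepsilon)$. Then $\RR$ runs on the $F_i$, the target accuracy is $1$, and the test reads $\|g_t\|\le\eta$. Step sizes are multiplied by $L/L_1$. We still call them $\alpha_t$, so an admissible rule has $n\alpha_t\le1/100$. Within epoch $t$, the symbols $S_k$, $N$ and $\A_D$ refer to $\pi_t$. Put
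\[
\gamma_t=a\alpha_t,\qquad I_t=\{s\in\mathbb R:|y_t+\gamma_ts|\le3\},\qquad G=[0,1]+8\mathbb Z .
\]
Epoch $t$ is \emph{early} if $z_j<M-1$ for all $j\le t$. It is \emph{at a gate} if it is early and $\dist(z_t,G)\le1/2$. Both properties, and the interval $I_t$ of length $6/\gamma_t$, are determined by $\F_t$.

\begin{lemma}[motion within an epoch]\label{lem:motion}
In an early epoch, for all $0\le k\le n$,
\begin{equation}\label{eq:motion}
|z_t^k-z_t|\le5n\alpha_t\le\tfrac1{20},\qquad|y_t^k-y_t-\gamma_tS_k|\le1,\qquad|y_t^k|\le a .
\end{equation}
If the epoch is at a gate, then $\partial_zF(z_t^k,y_t^k)\ge-2$ for all $k$, and
\begin{equation}\label{eq:sides}
\nabla F(z_t^k,y_t^k)=\begin{cases}(\kappa,2)&\text{if }S_k>\max I_t,\\(\kappa,-2)&\text{if }S_k<\min I_t.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
On $\{z\le M,\ |y|\le a\}$ we have $|\partial_zF|\le5$ and $|\partial_yF|\le14$. Also $|\gamma_tS_k|\le a/100$ and
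\[
y_t^k=y_t+\gamma_tS_k-\alpha_t\sum_{j<k}\partial_yF(z_t^j,y_t^j).
\]
If $|y_t|\le a/2$, induction on $k$ gives \eqref{eq:motion}.

The condition $|y_t|\le a/2$ holds at $t=0$, and we check that it propagates. Recall that $S_n=0$. If $|y_t|\le a/4$, then $|y_{t+1}|\le a/4+1\le a/2$. If $|y_t|>a/4$, then all $y_t^k$, and hence all the derivatives $\partial_yF$ in the sum, have the sign of $y_t$. In that case $|y_{t+1}|\le|y_t|$.

At a gate, every $z_t^k$ lies in $[-1,2]+8\mathbb Z$, where $\partial_zF=-2+(2+\kappa)\chi(y)$. If $S_k>\max I_t$, then $y_t^k>2$. If $S_k<\min I_t$, then $y_t^k<-2$. This gives \eqref{eq:sides}.
\end{proof}

We measure progress only inside gates. Let $\Gamma(z)=\int_0^z\mathbf 1_G$. Set $X_t=(\Gamma(z_{t+1})-\Gamma(z_t))_+$ if epoch $t$ is early, and $X_t=0$ otherwise. Since $\Gamma(M-1)\ge(M-1)/8\ge M/10$,
\begin{equation}\label{eq:necessary}
\text{epoch $t$ is not early}\quad\Longrightarrow\quad\sum_{j<t}X_j\ge M/10 .
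\end{equation}
On the other hand, if epoch $t$ is early, then all inner iterates of epochs $0,\dots,t$ lie in the half-plane $\{z\le M\}$. By Lemma \ref{lem:instance}, their convex hull contains no $1$-stationary point.

\begin{lemma}[progress per epoch]\label{lem:progress}
For every admissible rule,
\begin{equation}\label{eq:progress}
\E[X_t\mid\F_t]\le\min\Big\{5n\alpha_t,\ \frac{Cn}{R\,(\sqrt n+\dist(0,I_t))}\Big\}\le\frac{CK}{T_0}.
\end{equation}
If $\sqrt n\le D\le n/(40q)$, then $\E[X_t\mid\F_t,\A_D]\le Cn/(RD)$. Moreover, $X_t=0$ unless epoch $t$ is at a gate.
\end{lemma}

\begin{proof}
By \eqref{eq:motion}, $X_t\le5n\alpha_t$, and $X_t=0$ away from gates. At a gate, Lemma \ref{lem:motion} gives
\[
z_{t+1}-z_t\le\alpha_t\big(2N(I_t)-\kappa(n-N(I_t))\big)\le\alpha_t\big(3N(I_t)-\kappa n\big).
\]
If $\gamma_t>12q$, then $|I_t|<1/(2q)$. Proposition \ref{prop:occupation}(a) then gives $3N(I_t)\le9n/q\le\kappa n$, so $X_t=0$.

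If $\gamma_t\le12q$, we use $X_t\le3\alpha_tN(I_t)$ and $\alpha_t(1+|I_t|)=(\gamma_t+6)/a\le C/R$. Parts (b) and (d) of the proposition give the two expectation bounds. The last inequality in \eqref{eq:progress} follows from $\min\{1,\sqrt n/R\}\le2K/T_0$.
\end{proof}

\subsection{The Lower Bound}
\begin{theorem}[lower bound for $\RR$]\label{thm:rr-lower}
Fix $\eta\in(0,1)$. There are $c_0,C_0>0$, depending only on $\eta$, with the following property. Let $n,K\ge C_0$, $\delta\le1/2$ and $1\le T\le c_0\TR$. Run $\RR$ on \eqref{eq:instance} with any admissible rule. With probability greater than $\delta$, the convex hull of all inner iterates of the first $T$ epochs contains no $\varepsilon$-stationary point.
\end{theorem}

Here $\eta$ is only a parameter of the instance, and taking $\eta=1/2$ makes the constants absolute.

\begin{proof}
By \eqref{eq:necessary} and the sentences after it, it suffices to show that $\mathcal B=\{\sum_{t<T}X_t<M/10\}$ has probability greater than $\delta$. Let
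\[
\beta=\min\big\{1,\ (\log(1/\delta)/(nKR))^{1/3}\big\},\qquad\text{so that}\quad\TR=T_0+KR\beta .
\]

\textbf{Case 1: $KR\beta\le40qT_0$.} Here $T\le Cc_0T_0$, and \eqref{eq:progress} gives $\E\sum_{t<T}X_t\le Cc_0K$. Since $M=K/(8L_1)$, Markov's inequality yields $\PP[\mathcal B]\ge3/4$ for small $c_0$.

\textbf{Case 2: $KR\beta>40qT_0$.} Here $T\le2c_0KR\beta$ and $\beta>40q/\sqrt n$. Thus $D=\beta n/(40q)$ lies in $[\sqrt n,n/(40q)]$. Let $\mathcal E$ be the event that $\A_D$ occurs in each of the first $T$ epochs. By Proposition \ref{prop:occupation}(c), for small $c_0$,
\[
\PP[\mathcal E]\ge\exp(-CTn\beta^2)\ge\exp(-Cc_0nKR\beta^3)\ge\sqrt\delta .
\]
Given $\mathcal E$, each $\pi_t$ with $t<T$ is still independent of $\F_t$, and is uniform on $\A_D$. Lemma \ref{lem:progress} therefore gives
\[
\E\Big[\sum_{t<T}X_t\ \Big|\ \mathcal E\Big]\le\frac{CT}{R\beta}\le Cc_0K .
\]
Hence $\PP[\mathcal B\mid\mathcal E]\ge3/4$ for small $c_0$. Finally, $\frac34\sqrt\delta>\delta$ because $\delta\le1/2$.
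\end{proof}

\section{Stopping Criterion and Tight Last-Iterate Complexity}
For $\RRsc$, the largest of the variables $Z_t$ takes over the role of their average. We first derive the resulting upper bound, and then show that no admissible rule avoids this loss.

\subsection{The Upper Bound}
\begin{theorem}[last-iterate guarantee for $\RRsc$]\label{thm:sc-upper}
Suppose that Assumption \ref{ass} holds, and fix $\eta\in(0,1)$. There is an admissible constant step size, depending only on $n,L,K,R,\delta,\eta$, such that with probability at least $1-\delta$,
\[
\tau<C\,\TS\qquad\text{and}\qquad\|\nabla f(x_\tau)\|\le\varepsilon .
\]
If $\lambda=n$, the conclusion holds for every sequence of permutations.
\end{theorem}

\begin{proof}
Let $\omega=\min\{\eta,1-\eta\}$ and $\bar Z=\min\{n,C_1\log(T_0/\delta)\}$, where $C_1\ge2$ is chosen below. Define $h=n\alpha_t$ and $T$ by
\[
hL=\frac\omega{16}\min\Big\{1,\frac1R\sqrt{n/\bar Z}\Big\},\qquad T=\Big\lfloor\frac{20K}{\omega^2hL}\Big\rfloor+1 .
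\]
Let $\mathcal E$ be the event that $Z_t\le\bar Z$ for all $t<T$. If $\bar Z=n$, it always holds. Otherwise, \eqref{eq:Z} and $T\le321\omega^{-3}T_0\sqrt{\bar Z}$ give
\[
\PP[\mathcal E^c]\le\sqrt2\,Te^{-\bar Z/8}\le CT_0e^{-\bar Z/16},
\]
with $C$ independent of $C_1$. Since $T_0/\delta\ge2$, this is at most $\delta$ for a large enough $C_1=C_1(\eta)$. With this choice, $T\le C\TS$.

Work on $\mathcal E$, and suppose that $t<T$ and $f(x_t)\le f(x_0)$. Then $\sigma(x_t)\le\sigma$, and \eqref{eq:error} gives
\[
\|g_t-\nabla f(x_t)\|\le\tfrac\omega{12}\big(\|\nabla f(x_t)\|+\varepsilon\big).
\]
If $\|g_t\|\le\eta\varepsilon$, this and $\eta\le1-\omega$ imply $\|\nabla f(x_t)\|\le\varepsilon$. If $\|g_t\|>\eta\varepsilon$, it implies $\|\nabla f(x_t)\|\ge\omega\varepsilon/2$, and \eqref{eq:descent} yields
\[
f(x_{t+1})\le f(x_t)-h\omega^2\varepsilon^2\big(\tfrac1{16}-\tfrac1{128}\big)\le f(x_t)-\tfrac1{20}h\omega^2\varepsilon^2 .
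\]
By induction, these conclusions hold for all $t\le\min\{\tau,T-1\}$. If $\tau\ge T$, the objective would fall by more than $\Delta$. Hence $\tau<T$ and $x_\tau$ is $\varepsilon$-stationary.
\end{proof}

\subsection{The Lower Bound}
We return to the instance and the rescaled variables of Section \ref{sec:instance}. There, stopping in an early epoch is always an error. Given $\theta,D>0$, call epoch $t$ \emph{risky} if it is at a gate and $I_t\subseteq[-\theta D,\theta D]$. This property is determined by $\F_t$.

\begin{lemma}[slow progress or false alarm]\label{lem:dichotomy}
There is $\theta=\theta(\eta)\in(0,1)$ such that the following holds for every admissible rule and every $D\in[\sqrt n/\theta,\ n/(40q)]$.
\begin{enumerate}
\item[(a)] If epoch $t$ is risky, then $\PP[\|g_t\|\le\eta\mid\F_t]\ge\frac12\PP[\A_D]$.
\item[(b)] If epoch $t$ is not risky, then $\E[X_t\mid\F_t]\le Cn/(RD)$.
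\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\sum_is_i=0$, we have $g_t=\frac1n\sum_{k<n}\nabla F(z_t^k,y_t^k)$. By \eqref{eq:sides}, the $k$-th summand equals $(\kappa,2\sign S_k)$ whenever $|S_k|>\theta D$. For the other $k$, it differs from this vector by at most $22$ in norm, because $|\partial_zF|\le5$ and $|\partial_yF|\le14$. Thus $\|g_t\|\le\eta/4+Y$, where
\[
Y=\frac2n\Big|\sum_{k<n}\sign S_k\Big|+\frac{22}nN([-\theta D,\theta D]).
\]
Proposition \ref{prop:occupation}(d) and (e) give
\[
\E[Y\mid\A_D]\le C\sqrt n/D+C(1+2\theta D)/D\le C\theta ,
\]
with $C$ independent of $\theta$. Choose $\theta$ so that $C\theta\le\eta/4$. Then $\PP[Y\le\eta/2\mid\A_D]\ge1/2$. Since $Y$ depends only on $\pi_t$, this proves (a).

(b) Away from gates, $X_t=0$. At a gate, $I_t$ contains a point outside $[-\theta D,\theta D]$, so either $\dist(0,I_t)\ge\theta D/2$ or $|I_t|\ge\theta D/2$. In the first case, use the second entry of the minimum in \eqref{eq:progress}. In the second case, $\gamma_t\le12/(\theta D)$, and the first entry is $5n\gamma_t/a\le Cn/(RD)$.
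\end{proof}

We can now prove the main result. A reliable run can afford only a few risky epochs, so most of its progress must come from slow ones.

\begin{theorem}[lower bound for $\RRsc$]\label{thm:sc-lower}
Fix $\eta\in(0,1)$. There are $c_*,C_*>0$, depending only on $\eta$, with the following property. Let $n,K\ge C_*$ and $\delta\le1/2$, and run $\RRsc$ on the two-dimensional instance \eqref{eq:instance} with any admissible rule. If an integer $T$ satisfies
\[
\PP\big[\tau<T\ \text{ and }\ \|\nabla f(x_\tau)\|\le\varepsilon\big]\ge1-\delta ,
\]
then $T\ge c_*\TS$. The same holds if $x_\tau$ is replaced by any point in the convex hull of the inner iterates of epochs $0,\dots,\tau$.
\end{theorem}

\begin{proof}
Continue the run after epoch $\tau$ with arbitrary admissible steps, so that all $X_t$ are defined. Theorem \ref{thm:rr-lower} gives $T\ge c_0T_0$. This accounts for the term $K$ in \eqref{eq:TS}, and proves the theorem when $\lambda$ is below any given constant. It remains to show $T\ge cKR\sqrt{\lambda/n}$ for large $\lambda$.

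\textbf{Step 1: Risky epochs are few.} Let $D=c_1\sqrt{n\lambda}$ with $c_1\le1/(40q)$, so that $D\le n/(40q)$. Take $c_1$ small enough that $Cc_1^2\le1/2$ for the constant $C$ of Proposition \ref{prop:occupation}(c). We may assume $\lambda\ge(c_1\theta)^{-2}$, so that $D\ge\sqrt n/\theta$. By Lemma \ref{lem:dichotomy}(a), a risky epoch triggers the test with conditional probability at least
\[
\tfrac12e^{-\lambda/2}\ge\tfrac12\sqrt{\delta/T_0}.
\]
Let $Q=\sum_{t<T}\PP[\tau\ge t\text{ and epoch $t$ is risky}]$. The events in this sum belong to the respective $\F_t$. The events $\{\tau=t\}$ are disjoint, and stopping in a risky epoch is a failure because that epoch is early. Therefore $\frac12\sqrt{\delta/T_0}\,Q\le\delta$, and so
\begin{equation}\label{eq:Q}
Q\le2\sqrt{T_0}.
\end{equation}

\textbf{Step 2: The other epochs must be many.} If the run succeeds, then $\tau<T$ and epoch $\tau$ is not early. By \eqref{eq:necessary}, this forces $\sum_{t<\tau}X_t\ge M/10$. Success has probability at least $1/2$, so
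\[
\frac M{20}\le\sum_{t<T}\E\big[\mathbf 1\{\tau\ge t\}\,\E[X_t\mid\F_t]\big]\le Q\,\frac{CK}{T_0}+T\,\frac{Cn}{RD}.
\]
Here we used \eqref{eq:progress} for risky epochs and Lemma \ref{lem:dichotomy}(b) for the rest. By \eqref{eq:Q}, the first term on the right is at most $CK/\sqrt{T_0}$. Since $T_0\ge K\ge C_*$ and $M=K/(8L_1)$, it is at most $M/40$ for large $C_*$. It follows that
\[
T\ge cKRD/n\ge cKR\sqrt{\lambda/n}.\qedhere
\]
\end{proof}

\textbf{Comparison with the exact test.} Consider $\RR$ with the rule that evaluates $\nabla f(x_t)$ before each epoch and stops when its norm is at most $\varepsilon$. It uses $2n$ gradients per epoch and never returns a wrong answer.

\begin{corollary}[price of the stopping criterion]\label{cor:separation}
Fix $\eta\in(0,1)$. Let $n,K\ge C_*$, $R\ge\sqrt n$ and $e^{-T_0}\le\delta\le1/2$. Under Assumption \ref{ass} and with the best admissible step sizes, the worst-case number of gradients needed to return an $\varepsilon$-stationary point with probability $1-\delta$ is
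\[
\Theta\big(\sqrt n\,KR\big)\ \text{ with the exact test},\qquad\Theta\big(\sqrt{n\lambda}\,KR\big)\ \text{ with the test \eqref{eq:test}} .
\]
\end{corollary}

\begin{proof}
Since $K^2R^2/n\le T_0^2$ and $\log(1/\delta)\le T_0$, we have $T_0\le\TR\le2T_0$. The condition $R\ge\sqrt n$ gives $T_0=\Theta(KR/\sqrt n)$ and $\TS=\Theta(KR\sqrt{\lambda/n})$. Now apply Theorems \ref{thm:rr-upper}, \ref{thm:rr-lower}, \ref{thm:sc-upper} and \ref{thm:sc-lower}.
\end{proof}

\section{Conclusion and Discussions}
For admissible step sizes, a fixed tolerance, and $n,K$ above a constant, we have determined how far both guarantees of \cite{YL} can be improved. For $\RR$, the logarithm can be dropped unless $\delta$ is exponentially small. For $\RRsc$, it can be reduced to $\sqrt{\min\{n,\log(T_0/\delta)\}}$ and no further.

Yu and Li also ask whether the factor $n$ in their partial sum bound \cite[Theorem 2.2]{YL} can be replaced by the number $m$ of summands. This is impossible with a polylogarithmic dependence on $1/\delta$. Take $f_i(x)=\frac12(x+u_i)^2$ at $x=0$, with $u_1=n-1$ and $u_i=-1$ for $i>1$. Their variance bound then equals $n-1$, while for $m=1$ the squared partial sum equals $(n-1)^2$ with probability $1/n$.

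Our lower bounds do not cover step sizes above $1/(nL)$, step sizes that change within an epoch, or a tolerance $\eta$ that shrinks with $\varepsilon$. They are also worst-case statements. It would be useful to identify conditions on the objective under which the test \eqref{eq:test} costs only a constant factor.

\end{document}
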